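# A Short Proof of Consistency for M-Estimation in Large Deformable Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A mean pattern of a set of images can be estimated by minimizing the average cost of warping a template onto the observations. Bigot, Gadat and Loubes showed that, almost surely, the accumulation points of this estimator minimize the expected cost. They also showed that a penalized version converges when the parameter set is compact and finite dimensional and the minimum is unique. In this paper, both results are derived from one chain of inequalities for a step function of the observed image. Only the scalar strong law of large numbers, Fatou's lemma and monotone convergence are used. No uniform law of large numbers, regularity of flows or discretization of the set of templates is needed. The argument applies to i.i.d. images on a fixed pixel grid, bounded templates and any family of deformations of the image domain.

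**Keywords** Image warping · Mean pattern · M-estimation · Strong consistency · Fréchet mean · Step functions

## 1 Introduction

Images of similar objects often differ by local deformations, so that their pixelwise average is blurred. A common remedy is to look for the template which, once warped, fits the observations best. The statistical question is then whether the best templates for a large sample approach the best templates for the whole population.

For diffeomorphic deformations, Bigot, Gadat and Loubes [1] answered this question with two theorems. The first deals with a random warping model. Its proof establishes equicontinuity with respect to the hidden deformation and noise, and then appeals to a convergence theorem of Biscay and Mora [2]. The second deals with a penalized criterion and an unknown distribution, and has a separate proof through a Glivenko–Cantelli property. In both cases, the difficulty is that the limit template depends on the sample, so the law of large numbers cannot be applied to it directly.

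Two general ways around this difficulty are known. One goes back to Wald [13] and Ziezold [15] and approximates the parameter by members of a countable family. It underlies the strong laws for generalized Fréchet means in [8, 9, 10, 14]. The other starts from the weak convergence of empirical measures [12] and studies the stability of minimizers under this convergence (see [4, 5, 6]). Closest to the present work is Fatou's lemma for varying measures, due to Serfozo [11], with the proof given by Feinberg, Kasyanov and Zadoianchuk [7]. We borrow from this literature the use of increasing lower envelopes, which is found in [13] for balls of parameters and in [7] for tails of a sequence.

Our contribution is a direct proof of both theorems of [1]. We take a lower envelope which is constant on small cubes of gray levels. Its empirical mean depends only on the frequencies of the cubes, and these converge on an event that involves no template. The envelope may therefore depend on the sample, and we build it from the estimators themselves. The underlying convergence principle is known. What we offer is a shorter way to reach it and to apply it to image warping.

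Section 2 recalls the model, and Sect. 3 states the two theorems. Section 4 compares the proof with earlier ones, and Sect. 5 concludes. The complete proofs are in Appendix A.

## 2 Model for Image Deformation

### 2.1 Templates, Deformations and Observations

Fix a set $\mathcal P$ of $N$ pixels in $[0,1]^2$. An observed image is a vector $I\in\mathbb R^N$, with norm $|I|_{\mathcal P}^2=\sum_{p\in\mathcal P}I(p)^2$. A template is an element of the space $\mathcal B$ of bounded real functions on $[0,1]^2$, equipped with the supremum norm. Deformations are given by a non-empty family of maps

$$\Phi_a:[0,1]^2\to[0,1]^2,\qquad a\in\mathcal A,$$

and we identify $Z\circ\Phi_a$ with the vector of its values on $\mathcal P$.

In [1], $\mathcal A$ is a compact set of coefficients, and $\Phi_a$ is the flow at time one of a vector field $v_a$ vanishing on the boundary of the square. The warping model of that paper consists of the i.i.d. random vectors

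$$I_i(p)=I^\star\circ\Phi_{a^i}(p)+\varepsilon^i(p),\qquad p\in\mathcal P,\tag{2.1}$$

where the noise is bounded (assumption A1) and $I^\star$ is Lipschitz (assumption A2).

### 2.2 Mathematical Assumptions

Throughout, we assume only that $I_1,I_2,\dots$ are i.i.d. random vectors in $\mathbb R^N$. We write $P$ for their law and $P_n=\frac1n\sum_{i=1}^n\delta_{I_i}$ for the empirical measure. Model (2.1) is a special case.

A statement holds almost surely if it holds at every outcome of an event of probability one. In particular, minimizers need not be chosen measurably.

## 3 Statistical Estimation of a Mean Pattern

### 3.1 The Contrast Function

**Definition 1** (Matching Cost) For a function $c:\mathcal A\to[0,\infty)$, an image $I\in\mathbb R^N$ and a template $Z\in\mathcal B$, set

$$f_c(I,Z)=\inf_{a\in\mathcal A}\left\{|I-Z\circ\Phi_a|_{\mathcal P}^2+c(a)\right\}.\tag{3.1}$$

The choice $c=0$ gives the unpenalized cost $f_0$. We never need the infimum to be attained.

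**Definition 2** (Contrasts and Minimizers) For a non-empty set $\mathcal Z\subset\mathcal B$, let

$$F(Z)=\int f_0(I,Z)\,dP(I),\qquad F_n(Z)=\frac1n\sum_{i=1}^nf_0(I_i,Z),$$

$$Q_0=\arg\min_{Z\in\mathcal Z}F(Z),\qquad \hat Q_n=\arg\min_{Z\in\mathcal Z}F_n(Z).$$

Let $\hat Q_\infty$ be the set of all $Z\in\mathcal Z$ such that $\|Z_k-Z\|_\infty\to0$ for some $n_1<n_2<\cdots$ and some $Z_k\in\hat Q_{n_k}$.

For model (2.1) and compact $\mathcal Z$, these are the objects of [1], with the integral over $(a,\varepsilon)$ rewritten as an integral against the law of the image. The contrast $F$ is finite when $\int|I|_{\mathcal P}^2\,dP<\infty$, as is the case in [1]. Otherwise it is identically infinite, and every template minimizes it.

### 3.2 Convergence of the Estimator

**Theorem 1** *For i.i.d. images in $\mathbb R^N$ and any non-empty set $\mathcal Z\subset\mathcal B$,*

$$\hat Q_\infty\subset Q_0\quad a.s.$$

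*If $\mathcal Z$ is compact, the sets $\hat Q_n$, $\hat Q_\infty$ and $Q_0$ are non-empty.*

This contains Theorem 1 of [1] and shows that A1 and A2 can be dropped. For instance, the noise may be Gaussian and $I^\star$ may be a discontinuous Borel function. Compactness serves only to guarantee that minimizers and accumulation points exist.

### 3.3 Penalized Estimation in a Finite Basis

Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be a finite family of functions on $[0,1]^2$, and put $Z_\theta=\sum_{\lambda\in\Lambda}\theta_\lambda\psi_\lambda$. Fix $\lambda_1,\lambda_2\ge0$ and two penalties $\mathrm{pen}_1:\mathcal A\to[0,\infty)$ and $\mathrm{pen}_2:\mathbb R^\Lambda\to[0,\infty)$. The penalized cost is

$$f(I,\theta)=f_c(I,Z_\theta)+\lambda_2\,\mathrm{pen}_2(\theta),\qquad c=\lambda_1\mathrm{pen}_1,\tag{3.2}$$

and $F(\theta)$, $F_n(\theta)$ now denote its integrals against $P$ and $P_n$.

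**Theorem 2** *Let the images be i.i.d. in $\mathbb R^N$, let $\Lambda$ be finite and let $\Theta\subset\mathbb R^\Lambda$ be non-empty and compact. Suppose that $Z_\theta$ is bounded for each $\theta\in\Theta$, that $\mathrm{pen}_2$ is continuous, and that all minimizers of $F$ over $\Theta$ give the same image $Z_{\theta^\star}$. Then, almost surely, every choice of $\hat\theta_n\in\arg\min_\Theta F_n$ satisfies*

$$\lim_{n\to\infty}\|Z_{\hat\theta_n}-Z_{\theta^\star}\|_\infty=0.$$

This contains Theorem 2 of [1], since condition (3.8) of that paper makes each $Z_\theta$ bounded. The rest of that condition, the compactness of $\mathcal A$ and the continuity of $\mathrm{pen}_1$ are not needed.

## 4 Discussion

### 4.1 Comparison with the Original Proofs

The proof of Theorem 1 in [1] views the cost as a function of the hidden pair $(a,\varepsilon)$. This is why it needs a Lipschitz template and the continuous dependence of a flow on its vector field. As a function of the observed image, the cost is continuous by the triangle inequality (Lemma 1 below). The theorem imported from [2], and the separate bracketing argument for Theorem 2, are both replaced by the single display (A.3).

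Lemma 1 also repairs a step in [1]. Continuity in the template is deduced there from the bound

$$f_0(I,Z_1)\le f_0(I,Z_2)+N\|Z_1-Z_2\|_\infty^2$$

and its penalized analogue. For $I=0$, $Z_1\equiv2$ and $Z_2\equiv1$, this would give $4N\le2N$. The continuity statement itself is correct.

### 4.2 Comparison with General Consistency Arguments

Once Lemma 1 is available, the theorems of [1] can also be reached by either of the general approaches mentioned in the introduction.

Proofs in the tradition of Wald and Ziezold select countably many templates, or balls of templates, and apply the strong law to each. They then approximate the random limit by this family and transfer the convergence to it. The transfer uses a modulus of continuity, as in [14, Lemma 3.6], or measurable envelopes over nested balls, as in [9, Lemma 4].

These are the nearest competitors in simplicity, and a version trimmed to the present model would also be short. Our gain over them is therefore in structure more than in length. The selection and transfer steps disappear, because the envelope is built from the given sequence of minimizers and is measurable by construction. The separability assumption on the templates disappears with them. That assumption fails, for example, for indicators of discs in the supremum norm. In exchange we use continuity in the observation, which is automatic for (3.1).

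In the second approach, Proposition 1 below follows from Varadarajan's theorem [12] and [7, Theorem 1.1], so we do not claim its statement as new. Written out in full, that route proves that $P_n$ converges weakly, deduces the portmanteau inequality for lower semicontinuous functions, and applies it to lower semicontinuous regularizations of tail infima. Choosing a step function as the envelope reduces these three stages to one inequality for a series of non-negative terms.

### 4.3 Further Refinements

The squared error in (3.1) may be replaced by $L(I,Z\circ\Phi_a)$ for any continuous $L:\mathbb R^N\times\mathbb R^N\to[0,\infty)$. Indeed, in the proof of Lemma 1 the arguments of $L$ stay in a bounded set and move by at most $\eta$, uniformly in $a$, and $L$ is uniformly continuous on bounded sets. The extension suggested in [1, Sect. 4.3] thus requires neither smoothness nor convexity.

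The estimators may also minimize $F_n$ only up to an error tending to zero, since the last inequality of (A.3) remains valid.

## 5 Conclusion and Perspectives

On a fixed pixel grid, both consistency theorems of [1] follow from the continuity of the matching cost and the convergence of the frequencies of dyadic cubes. The argument gives no rate, and it does not cover a number of pixels growing with $n$. As in [1], the limit is a minimizer of the expected cost and is not claimed to equal $I^\star$. The two are known to differ in related models with noise [3], and bounding this bias is a separate problem.

## Appendix A

### A.1 Proof of Theorem 1

We use the strong law of large numbers in the following form: the averages of i.i.d. non-negative real random variables converge almost surely to their mean in $[0,\infty]$. A dyadic cube of generation $m\ge1$ is a set $2^{-m}(z+[0,1)^N)$ with $z\in\mathbb Z^N$, and $C_m(x)$ denotes the one containing $x$.

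**Proposition 1** *Let $T$ be a non-empty metric space and let $f:\mathbb R^N\times T\to[0,\infty)$ be continuous. Put $F(t)=\int f(\cdot,t)\,dP$ and $F_n(t)=\int f(\cdot,t)\,dP_n$. Then the following holds almost surely: whenever $n_1<n_2<\cdots$, $t_k$ minimizes $F_{n_k}$ and $t_k\to t$ in $T$, the point $t$ minimizes $F$.*

*Proof* Choose non-random points $s_j\in T$ with $F(s_j)\to\inf_TF$. By countably many applications of the strong law, almost surely

$$F_n(s_j)\to F(s_j)\ \text{ for all } j,\qquad P_n(C)\to P(C)\ \text{ for all dyadic cubes } C.\tag{A.1}$$

Fix such an outcome and a sequence $t_k\to t$ as in the statement. Define

$$g_m(x)=\inf\{f(y,t_k):\ y\in C_m(x),\ k\ge m\}.\tag{A.2}$$

This function takes a constant value $g_m(C)\ge0$ on each cube $C$ of generation $m$, and $g_m\le f(\cdot,t_k)$ for $k\ge m$. Summing over these cubes, we get for all $m$ and $j$

$$\int g_m\,dP=\sum_Cg_m(C)P(C)\le\liminf_{k}\sum_Cg_m(C)P_{n_k}(C)\le\liminf_kF_{n_k}(t_k)\le F(s_j).\tag{A.3}$$

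The first inequality is Fatou's lemma for series together with (A.1). The second is $g_m\le f(\cdot,t_k)$. The third holds because $F_{n_k}(t_k)\le F_{n_k}(s_j)\to F(s_j)$.

As $m$ grows, the sets of pairs $(y,t_k)$ in (A.2) decrease and eventually lie in any given neighborhood of $(x,t)$. Hence $g_m(x)\uparrow f(x,t)$ by continuity. Monotone convergence in (A.3) gives $F(t)\le F(s_j)$ for every $j$, so $F(t)=\inf_TF$. □

It remains to check that the matching cost is continuous.

**Lemma 1** *For every $c:\mathcal A\to[0,\infty)$, the function $f_c$ is continuous on $\mathbb R^N\times\mathcal B$.*

*Proof* Given $(I,Z)$ and $(I',Z')$, put

$$B=|I|_{\mathcal P}+\sqrt N\|Z\|_\infty,\qquad \eta=|I'-I|_{\mathcal P}+\sqrt N\|Z'-Z\|_\infty.$$

For every $a$, the vector $I-Z\circ\Phi_a$ has norm at most $B$ and lies within $\eta$ of $I'-Z'\circ\Phi_a$. Their squared norms therefore differ by at most $\eta(2B+\eta)$. Adding $c(a)$ and taking infima over $a$ yields

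$$|f_c(I',Z')-f_c(I,Z)|\le\eta(2B+\eta).\qquad\square$$

Proposition 1 with $T=\mathcal Z$ and $f=f_0$ now gives $\hat Q_\infty\subset Q_0$ almost surely.

For the last assertion of Theorem 1, note that $F_n$ is continuous and that $F$ is lower semicontinuous by Fatou's lemma. If $\mathcal Z$ is compact, both attain their minima, and every sequence of minimizers has an accumulation point in $\mathcal Z$. □

### A.2 Proof of Theorem 2

The linear map $\theta\mapsto Z_\theta$ sends the finite dimensional span of $\Theta$ into $\mathcal B$, so it is continuous on that span. By Lemma 1, the cost (3.2) is continuous on $\mathbb R^N\times\Theta$, and Proposition 1 applies with $T=\Theta$.

Fix an outcome at which its conclusion holds. By compactness, every subsequence of $(\hat\theta_n)$ has a further subsequence converging to some $\theta\in\Theta$. This $\theta$ minimizes $F$, so $Z_{\hat\theta_n}\to Z_\theta=Z_{\theta^\star}$ in $\mathcal B$ along that further subsequence. Hence the whole sequence converges to $Z_{\theta^\star}$. □
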